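# The statistical price of explicit updates in Poisson regression: lower bounds for deterministic learning rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Explicit and implicit stochastic gradient descent (SGD) are often regarded as asymptotically equivalent. We show that in correctly specified Poisson regression with sub-Gaussian features, their rates of convergence can differ for every deterministic sequence of learning rates. First, with nondegenerate Gaussian features, the best rate in probability that explicit SGD attains along its whole sequence of iterates is $(\log^* n)^{-1/2}$, where $\log^*$ is the iterated logarithm. Among nonincreasing learning rates, the same holds whenever two features form an obtuse angle with positive probability and inner products near zero are polynomially unlikely. Second, for every design, the mean squared error exceeds $n^{-1+\beta/\log\log n}$ infinitely often for each $\beta<\bar a r^2$, where $\bar a$ and $r$ are the suprema of the learning rates and of the feature norm. This constant is sharp for finitely supported designs without obtuse angles. In contrast, implicit SGD with learning rate $\alpha/n$ and $\alpha$ large enough has rate $n^{-1/2}$, and its mean squared error is $O(1/n)$ when the features are bounded.

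## 1. Introduction

SGD estimates a parameter $\theta^*$ by moving along the score of one observation at a time, scaled by a learning rate $a_n$ (Robbins & Monro, 1951). The *explicit* update evaluates the score at the old estimate, and the *implicit* update evaluates it at the new one. Toulis et al. (2014) compared the two in generalized linear models. Under a hypothesis on the remainders of a linearization, they found the same variance of order $1/n$ for both. In a Poisson experiment they saw very large explicit errors, and suggested capping the learning rate. Their variance formula was extended by Toulis & Airoldi (2017) under a Lipschitz condition that excludes the Poisson likelihood. We ask how much of the performance of the implicit method can be recovered, in Poisson regression, by choosing better learning rates for the explicit one.

It is well known that one large shock can throw an explicit scheme with superlinear drift into growing oscillations. This mechanism makes Euler discretizations transient (Roberts & Tweedie, 1996; Mattingly et al., 2002) and makes their moments diverge (Hutzenthaler et al., 2011), and we borrow it here. Asi & Duchi (2019) give divergent examples for gradient descent with polynomially decaying steps, and prove that proximal updates converge. Yang et al. (2023) show that steps proportional to $n^{-1/2}$ incur a constant that is exponential in the smoothness.

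These results treat particular step sizes. The lower bounds we know that cover general schedules show much smaller losses. For least squares the loss is a constant that depends on the condition number (Ge et al., 2019). For worst-case nonsmooth problems it is logarithmic (Kornowski & Shamir, 2026; arXiv:2612.41420). Our bounds hold in a fixed, correctly specified model, for every $\theta^*$ and every starting point, including $\theta_0=\theta^*$. The contributions are as follows.

(i) For the designs and schedules of Assumption 3.1, a consistent explicit procedure must infinitely often have given negligible learning rates to all but $O(\log^* n)$ of its $n$ observations (Theorem 3.1). Its optimal rate is then $(\log^* n)^{-1/2}$, which we attain (Theorem 3.2).

(ii) For no sub-Gaussian design and no deterministic schedule is the explicit mean squared error $O(1/n)$. The loss exceeds every power of $\log n$ infinitely often (Theorem 3.3).

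(iii) For finitely supported designs without obtuse angles, we find the smallest possible loss and the logarithmic asymptotics of the error under learning rates of order $1/n$ (Theorem 3.4). This covers the Poisson experiment of Toulis et al. (2014), with or without the cap.

Proofs of the technical lemmas follow the conclusion.

## 2. Preliminaries

The observations $(x_n,y_n)\in\mathbb R^p\times\{0,1,\dots\}$ are i.i.d., with $y\mid x\sim\mathrm{Poisson}(e^{\theta^*\cdot x})$. They generate the filtration $\mathcal F_n$. We call the law of $x$ the *design*, and write $x'$ for an independent copy of $x$. The following is assumed throughout.

**Assumption 2.1.** *$\mathbb E e^{c\|x\|^2}<\infty$ for some $c>0$, and $\mathbb E\,xx^\top$ is positive definite.*

Let $\lambda>0$ be the smallest eigenvalue of the Fisher information $\mathcal I=\mathbb E(e^{\theta^*\cdot x}xx^\top)$. Let $r\in(0,\infty]$ be the supremum of $\|x\|$ on the support of the design. The score is $g_n(\theta)=(y_n-e^{\theta\cdot x_n})x_n$, and we put $\xi_n=g_n(\theta^*)$ and $F(\theta)=\mathbb E g_n(\theta)$.

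**Definition 2.1.** *A schedule is a deterministic sequence $a_n>0$. From a fixed $\theta_0$, the explicit and implicit procedures are*
$$\theta_n^{\rm sgd}=\theta_{n-1}^{\rm sgd}+a_ng_n(\theta_{n-1}^{\rm sgd}),\qquad \theta_n^{\rm im}=\theta_{n-1}^{\rm im}+a_ng_n(\theta_n^{\rm im}).$$

We drop superscripts when the procedure is clear. Write $\Delta_n=\theta_n-\theta^*$, $S_n=\sum_{i\le n}a_i$ and $\bar a=\sup_n a_n$.

**Definition 2.2.** *A design is* obtuse *if $P(x\cdot x'<0)>0$. A schedule is* regular *if $na_n$ is eventually nondecreasing, $na_n=n^{o(1)}$, and $\lim na_n\in(1/(2\lambda),\infty]$.*

For example, $\alpha/(n+b)$ and $\min\{b,\alpha/n\}$ are regular when $b>0$ and $2\alpha\lambda>1$.

Define $\mathrm{tow}(0)=1$, $\mathrm{tow}(j+1)=e^{\mathrm{tow}(j)}$ and $\log^*t=\min\{j\ge0:\mathrm{tow}(j)\ge t\}$. Positive constants $c,C$ may change from line to line. Unless stated otherwise, they may depend on the model, $\theta_0$ and the schedule, but not on $n$.

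The drift toward $\theta^*$ is measured by
$$\Psi(\Delta)=-\Delta\cdot F(\theta^*+\Delta)=\mathbb E\big[e^{\theta^*\cdot x}(e^{\Delta\cdot x}-1)\,\Delta\cdot x\big].$$
This function is continuous and positive away from $0$, and $\Psi(t\Delta)/t$ is nondecreasing in $t>0$. Together with a Taylor expansion, this gives
$$\Psi(\Delta)=\Delta^\top\mathcal I\Delta+O(\|\Delta\|^3)\ \text{ near }0,\qquad \inf_{\|\Delta\|\ge\delta}\frac{\Psi(\Delta)}{\|\Delta\|}>0\ \text{ for all }\delta>0. \tag{1}$$

**Discussion.** A schedule is one infinite sequence. It may depend on $\theta^*$, $\theta_0$ and the design. Our lower bounds do not cover learning rates that depend on the data or on a known horizon, nor procedures with clipping or projection.

## 3. Statistical analysis

We start with three lemmas. The first combines standard stochastic approximation arguments (Chung, 1954; Robbins & Siegmund, 1971).

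**Lemma 3.1.** *Both procedures satisfy the following, with $G(\rho)=Ce^{C\rho^2}$.*

*(a) For every $n$,*
$$\mathbb E(\|\Delta_n\|^2\mid\mathcal F_{n-1})\le\|\Delta_{n-1}\|^2-2a_n\Psi(\Delta_{n-1})+a_n^2G(\|\Delta_{n-1}\|). \tag{2}$$
*If $S_n\to\infty$ and $\sum a_n^2G(\|\Delta_{n-1}\|)<\infty$ a.s., then $\Delta_n\to0$ a.s.*

*(b) Given $0<\kappa<2\lambda'<2\lambda$, there are $\delta\in(0,1]$ and $C$ with the following property. Let $m_0\le m<n$ and*
$$v_i=\mathbb E\big(\|\Delta_i\|^2;\ \max_{m_0\le l\le i}\|\Delta_l\|\le\delta\big).$$
*If $a_i\le1/(2\lambda)$ for $m<i\le n$ and $a_{i-1}\le(1+\kappa a_i)a_i$ for $m+1<i\le n$, then*
$$v_n\le v_me^{-2\lambda'(S_n-S_m)}+Ca_n. \tag{3}$$

For a regular schedule, (3) applies for large $m$ whenever $1/\lim na_n<\kappa<2\lambda'<2\lambda$, and it gives $v_n=O(a_n)$. Almost sure convergence therefore implies $\|\Delta_n\|=O_P(\sqrt{a_n})$: take $m_0=m$ large and use Markov's inequality.

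The second lemma says that recent noise cannot have been forgotten.

**Lemma 3.2.** *For the explicit procedure there are $s,c>0$, depending only on the model, such that whenever $m<n$ and $S_n-S_m\le s$,*
$$P\Big(\|\Delta_n\|^2\ge c\sum_{m<i\le n}a_i^2\ \Big|\ \mathcal F_m\Big)\ge c\quad\text{on }\{\|\Delta_m\|\le1\}.$$
*Moreover, if $\Delta_n\to0$ in probability, then $a_n\to0$ and $S_n\to\infty$.*

The third says that only large excursions can spoil the mean squared error. Put
$$R=\sup_n\|\Delta_n\|,\qquad D=\sup_n\sup_{z}e^{\theta_n\cdot z},$$
where $z$ ranges over the support of the design.

**Lemma 3.3.** *Let $r<\infty$ and let the schedule be regular. For either procedure there is $\varepsilon_0>0$ such that*
$$\mathbb E\big(\|\Delta_n\|^2;\ R\le\varepsilon_0S_n,\ D\le n^{\varepsilon_0}\big)=O(a_n).$$

These lemmas give the implicit benchmark. Its convergence claim is known (Asi & Duchi, 2019), and we include a proof of the whole statement for completeness.

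**Proposition 3.1.** *With a regular schedule, $\Delta_n^{\rm im}\to0$ a.s. and $\|\Delta_n^{\rm im}\|=O_P(\sqrt{a_n})$. If also $r<\infty$, then $\mathbb E\|\Delta_n^{\rm im}\|^2=O(a_n)$.*

The rest of this section concerns the explicit procedure.

### 3.1. Stability

**Assumption 3.1.** *At least one of the following holds.*

*(a) The schedule is nonincreasing, the design is obtuse, and $P(|x\cdot x'|\le\varepsilon)\le C\varepsilon^c$ for all $\varepsilon>0$.*

*(b) The schedule is arbitrary, and there are $q,C>0$ such that for all unit vectors $u$, all $t\in\mathbb R$ and all $\varepsilon>0$,*
$$P(u\cdot x\ge q)\ge q,\qquad P(|u\cdot x-t|\le\varepsilon)\le C\varepsilon.$$

Every nondegenerate Gaussian design satisfies (b). The design conditions in (a) hold for an intercept together with nondegenerate Gaussian covariates. They also hold for every finitely supported obtuse design with no zero inner products.

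Call step $i$ *live* if $a_i\ge i^{-2}$, and let $\nu(n)$ be the number of live steps up to $n$.

**Theorem 3.1.** *Suppose that Assumption 3.1 holds, $\bar a<\infty$, and $\nu(n)/\log^*n\to\infty$. Then, with positive probability, $\|\theta_n^{\rm sgd}\|\ge n^2$ for all $n\ge2$.*

*Proof under (a).* We show that after one large count, $\theta_n$ points almost exactly away from a past feature, and that its size is exponentiated whenever a new feature is obtuse to that one.

First we bound the learning rates from below. Let $N$ be the largest integer below $a_m^{-1/2}$. By monotonicity no step in $(m,N]$ is live, so $\nu(N)\le m$. The hypothesis on $\nu$ then gives $\log^*(1/a_m)=o(m)$.

Next define $u_2=x_2$. For $n\ge3$ let $u_n=x_n$ if $u_{n-1}\cdot x_n<0$, and $u_n=u_{n-1}$ otherwise. Let $N_n$ count these switches up to time $n$. Exchanging two i.i.d. vectors on the symmetric event that their inner product is negative preserves their joint law. Hence $(u_{n-1},x_n)_{n\ge3}$ is a stationary Markov chain. By the ergodic theorem, $N_n/n$ converges a.s. to a limit with mean $P(x\cdot x'<0)>0$. The vector $x_1$ is independent of the chain, and $x_2$ is a.s. a nonzero support point. So the event
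$$E=\{x_1\cdot x_2>0,\ \lim N_n/n>0\}$$
has positive probability.

By the Borel–Cantelli lemma, there are a constant $b\ge1$ and an a.s. finite $K\ge1$, not depending on $y_1$, such that $M_n=Kn^b$ satisfies
$$\|x_n\|\le M_n,\qquad y_n\le M_n,\qquad |x_i\cdot x_n|\ge1/M_n\qquad(1\le i<n).$$
Condition on all the data except $y_1$, within $E$. Since $N_n$ grows linearly, there is an integer $j$ with
$$\mathrm{tow}(N_{n-1}+j)\ge\max\{M_n,\,1/a_n,\,a_1,\,10\}\quad\text{for all }n\ge3. \tag{4}$$
We claim that if $y_1$ is large enough, then for all $n\ge2$,
$$\theta_n=-J_nu_n+w_n,\qquad J_n\ge\mathrm{tow}(N_n+j)^{20},\qquad\|w_n\|\le J_n^{1/2}+a_1nM_n^2. \tag{5}$$
For $n=2$ take $J_2=a_2e^{\theta_1\cdot x_2}$ and $w_2=\theta_1+a_2y_2x_2$. The former grows exponentially in $y_1$ and the latter linearly, so (5) holds.

Assume (5) at $n-1$, and put $T=J_{n-1}^{1/20}$. Then $T$ is at least $n$ and at least the right side of (4). We have $\|w_{n-1}\|\le2T^{10}$ and $|J_{n-1}u_{n-1}\cdot x_n|\ge T^{19}$. So $\theta_{n-1}\cdot x_n$ has the sign of $-u_{n-1}\cdot x_n$ and modulus at least $T^{18}$. In particular, $\|\theta_{n-1}\|\ge T^{17}\ge n^2$. There are two cases.

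- If $u_{n-1}\cdot x_n>0$, the update has norm at most $a_1M_n^2$. Add it to $w_{n-1}$ and keep $J_n=J_{n-1}$.
- If $u_{n-1}\cdot x_n<0$, take $J_n=a_ne^{\theta_{n-1}\cdot x_n}\ge e^{T^{18}}/T$ and $w_n=\theta_{n-1}+a_ny_nx_n$. Then $J_n\ge e^{20T}$ and $\|w_n\|\le T^{22}\le J_n^{1/2}$.

In both cases (5) holds at $n$. Conditionally, $y_1$ is Poisson with a positive mean, so it is large enough with positive probability. □

*Proof under (b).* An arbitrary schedule could try to catch a distant iterate with a step of just the right size. The bounded density of $u\cdot x$ makes this unlikely.

Write $\rho=\|\theta_{n-1}\|$ and $\ell_n=\theta_{n-1}\cdot x_n+\log a_n$, so that the update is $a_ny_nx_n-e^{\ell_n}x_n$. Call step $n$ *exceptional* if
$$0<\ell_n<\sqrt\rho,\quad\text{or}\quad\|x_n\|<1/\rho,\quad\text{or}\quad(1+\bar ay_n)\|x_n\|>\sqrt\rho.$$
For $\rho\ge1$ this has conditional probability at most $C\rho^{-1/2}$. If $\rho$ exceeds a large constant and the step is not exceptional, there are two possibilities:

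- $\ell_n\le0$. Then $\|\theta_n\|\ge\rho-\sqrt\rho$, so $\|\theta_n\|^{1/2}\ge\sqrt\rho-1$.
- $\ell_n\ge\sqrt\rho$. Then $\|\theta_n\|\ge e^{\sqrt\rho}/\rho-2\rho\ge\exp(\rho^{1/3})$.

Now let $N_n$ count the live steps $2\le i\le n$ with $\theta_{i-1}\cdot x_i\ge q\|\theta_{i-1}\|$. Each live step is counted with conditional probability at least $q$. By the Azuma–Hoeffding inequality and a union bound over the number of live steps, there is a constant $C_0$ such that
$$N_n\ge q\nu(n)/2-C_0 \tag{6}$$
holds for all $n$ with probability at least $3/4$, given $\mathcal F_1$. Fix a large $K\ge12$. Since $\nu(n)/\log^*n\to\infty$, there is a deterministic $j$ such that, for every $n$, (6) implies
$$T_n:=\mathrm{tow}(N_n+j)\ge K(n+1).$$

Condition on $\|\theta_1\|^{1/2}\ge\mathrm{tow}(j)^3$, which has positive probability. We claim that as long as (6) holds and no step is exceptional,
$$\|\theta_n\|^{1/2}\ge T_n^3-n. \tag{7}$$
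Indeed, (7) at $n-1$ gives $\sqrt\rho\ge T_{n-1}^3/2\ge(Kn)^3/2$. A counted step has $\ell_n\ge q\rho-2\log n>0$. So in the first possibility the step is not counted, $T_n=T_{n-1}$, and (7) persists. In the second,
$$\|\theta_n\|^{1/2}\ge\exp(T_{n-1}^2/4)\ge e^{3T_{n-1}}\ge T_n^3.$$

An exceptional step therefore occurs before (6) fails with probability at most $\sum_n2C(Kn)^{-3}$. For large $K$ this is below $1/4$. With conditional probability at least $1/2$, both (6) and (7) hold forever, and they imply $\|\theta_n\|\ge n^2$. □

For these designs, every schedule $\alpha n^{-\gamma}$ with $0\le\gamma\le1$ thus diverges with positive probability, however small $\alpha$ is. Averaging does not repair this. If the running means of the iterates were bounded in probability, then $\theta_n$ would be $O_P(n)$.

### 3.2. Rate of convergence

Theorem 3.1 leaves room for schedules that nearly stop for a very long time. Such schedules can restore consistency, at the following cost.

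**Theorem 3.2.** *(a) Under Assumption 3.1, there is $c>0$ such that*
$$P\big(\|\Delta_n^{\rm sgd}\|\ge c(\log^*n)^{-1/2}\big)\ge c\quad\text{for infinitely many }n.$$

*(b) Let $2\alpha\lambda>1$. Put $n_1=1$, $T_k=\mathrm{tow}(4n_k)$ and $n_{k+1}=\lceil e^{T_k}\rceil$, and use the decreasing schedule*
$$a_1=\alpha,\qquad a_n=\frac{\alpha}{n+T_k}\quad(n_k<n\le n_{k+1}).$$
*Then, for every design satisfying Assumption 2.1, $\Delta_n^{\rm sgd}\to0$ a.s. and $\|\Delta_n^{\rm sgd}\|=O_P((\log^*n)^{-1/2})$.*

*Proof.* (a) The claim is immediate unless $\Delta_n\to0$ in probability. In that case Lemma 3.2 gives $a_n\to0$ and $S_n\to\infty$. Theorem 3.1 then gives $\nu(n)\le C\log^*n$ for infinitely many $n$.

For such an $n$, choose $m$ with $s/2\le S_n-S_m\le s$. As $n\to\infty$, also $m\to\infty$. The steps after $m$ that are not live contribute at most $1/m\le s/4$ to this sum. By the Cauchy–Schwarz inequality on the live steps,
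$$\sum_{m<i\le n}a_i^2\ge\frac{s^2}{16\,\nu(n)}\ge\frac{c}{\log^*n}.$$
Lemma 3.2 finishes the proof, since $P(\|\Delta_m\|\le1)\to1$.

(b) Almost surely, $\|x_n\|\le n$ and $y_n\le n$ for all large $n$. Then $z_n=\max\{\|\theta_n\|,n+1\}$ satisfies $z_n\le\exp(\exp z_{n-1})$ for large $n$. Hence a.s. $\|\Delta_{n_k}\|\le\rho_k:=\mathrm{tow}(3n_k)$ for all large $k$.

For large $k$ we have $G(k\rho_k)\le\mathrm{tow}(3n_k+2)\le\log T_k$. So the numbers
$$\epsilon_k=G(k\rho_k)\sum_{n_k<n\le n_{k+1}}a_n^2\le\alpha^2G(k\rho_k)/T_k$$
are summable. On $\{\|\Delta_{n_k}\|\le\rho_k\}$, apply (2) until $\|\Delta_n\|$ first exceeds $k\rho_k$. The conditional probability that this happens by time $n_{k+1}$ is at most $(\rho_k^2+\epsilon_k)/(k\rho_k)^2=O(k^{-2})$. By Borel–Cantelli it happens for finitely many $k$. Thus $\sum a_n^2G(\|\Delta_{n-1}\|)<\infty$ a.s. Also,
$$S_{n_{k+1}}-S_{n_k}\ge\alpha\log\frac{n_{k+1}}{3T_k}\to\infty,$$
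so Lemma 3.1(a) gives $\Delta_n\to0$ a.s.

Choose $1/\alpha<\kappa<2\lambda'<2\lambda$, fix $m_0$, and apply (3) on each interval $(n_k,n_{k+1}]$. Since $T_k\le\log n_{k+1}$, for large $k$ we get
$$v_{n_{k+1}}\le(3T_k/n_{k+1})^{2\alpha\lambda'}+C/n_{k+1}\le C/n_{k+1}.$$
Applying (3) again gives $v_n\le C/n_k$ for $n_k<n\le n_{k+1}$. On that interval $\log^*n\le4n_k+2$. Taking $m_0$ large and using Markov's inequality proves the rate. □

At the times $n_k$ this procedure has error $O_P(n_k^{-1/2})$. So "infinitely many $n$" in part (a) cannot be replaced by "all large $n$".

### 3.3. Asymptotic variance

Without obtuse angles, the oscillation of Section 3.1 cannot start. One large count still causes a deep fall, from which the iterate returns slowly. Write $L(t)=\log t\,\log\log t$.

**Lemma 3.4.** *(a) If the design is obtuse, then $\mathbb E\|\theta_n^{\rm sgd}\|^t=\infty$ for every schedule, every $t>0$ and every $n\ge3$.*

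*(b) If the design is not obtuse and $S_n\to\infty$, then for every $\omega\in(0,\bar ar^2)$,*
$$P(\|\Delta_n^{\rm sgd}\|\ge1)\ge\exp\{-(1+o(1))L(S_n)/\omega\}.$$

*Proof.* (a) Fix $n$; constants here may depend on it. Take small balls $A,A'$ around two support points with a negative inner product. Inner products are then at least $c$ within a ball and at most $-c$ between the balls. Consider the event that $x_1,x_2\in A$, that $x_3,\dots,x_n$ lie alternately in $A'$ and $A$, that $y_1=k$, and that $y_2=\dots=y_n=0$. Its probability is at least $e^{-k\log k-Ck}$.

On this event, $\theta_i=\theta_{i-1}-J_ix_i$ for $i\ge2$, where $J_i=a_ie^{\theta_{i-1}\cdot x_i}$. As $k\to\infty$, we have $\|\theta_1\|=O(k)$ and $J_2\ge e^{ck}$. If $\|\theta_{i-1}\|=o(J_i)$, then $\theta_i\cdot x_{i+1}\ge cJ_i$. This gives $J_{i+1}\ge a_{i+1}e^{cJ_i}$ and $\|\theta_i\|=o(J_{i+1})$. By induction, $\|\theta_n\|\ge\exp(e^{ck})$ for large $k$. Every positive power of this quantity outgrows the reciprocal of the probability.

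(b) Choose an index $j$ and a support point $z$ with $a_j\|z\|^2>\omega$. Take a ball $A$ around $z$ in which all inner products are at least $\omega/a_j$. Consider the event that $x_1,\dots,x_{j+1}\in A$, that $y_j=k$, and that the other counts up to time $j+1$ vanish. Its probability is at least $e^{-k\log k-Ck}$. On it, $\theta_{j-1}$ is bounded and
$$\theta_j\cdot x_{j+1}\ge\omega k-C,\qquad\theta_{j+1}\cdot z\le Ck-ce^{\omega k}.$$
The design is not obtuse, so $x_i\cdot z\ge0$ a.s. Therefore
$$\theta_n\cdot z\le\theta_{j+1}\cdot z+\|z\|\sum_{j+1<i\le n}a_iy_i\|x_i\|.$$
The sum is independent of the event, and it is at most $CS_n$ with probability at least $1/2$. Taking $k=\lceil\omega^{-1}\log S_n+C'\rceil$ with $C'$ large gives $\Delta_n\cdot z\le-\|z\|$. □

**Theorem 3.3.** *For every design satisfying Assumption 2.1, every schedule, and every $\beta\in(0,\bar ar^2)$,*
$$\mathbb E\|\Delta_n^{\rm sgd}\|^2>n^{-1+\beta/\log\log n}\quad\text{for infinitely many }n.$$

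*Proof.* Put $\varphi(n)=n^{\beta/\log\log n}$, and suppose that $\mathbb E\|\Delta_n\|^2\le\varphi(n)/n$ for all large $n$. By Lemma 3.4(a) the design is not obtuse. By Lemma 3.2, $a_n\to0$ and $S_n\to\infty$.

Split the large indices into consecutive blocks whose learning rates sum to a number in $[s/2,s]$. If a block has length $l$ and ends at $N$, then Lemma 3.2 and Cauchy–Schwarz give $\mathbb E\|\Delta_N\|^2\ge c/l$. Thus
$$1\le C\varphi(N)\frac lN\le C\varphi(N)\sum_{i\in\text{block}}\frac1i.$$
The function $\varphi$ is eventually increasing, so summing over the blocks completed by time $n$ yields $S_n\le C\varphi(n)\log n$. Hence $L(S_n)\le(\beta+o(1))\log n$. Lemma 3.4(b), with $\beta<\omega<\bar ar^2$, now gives $\mathbb E\|\Delta_n\|^2\ge n^{-\beta/\omega-o(1)}$. This contradicts $\varphi(n)/n=n^{-1+o(1)}$. □

For finitely supported designs, a single large count is, to leading order, the likeliest cause of a large excursion.

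**Lemma 3.5.** *Let the design be finitely supported and not obtuse, and let the schedule be regular. For the explicit procedure, as $B\to\infty$,*
$$P(\max\{R,D\}>B)\le\exp\{-(1-o(1))L(B)/(\bar ar^2)\}.$$

**Theorem 3.4.** *Let the design be finitely supported and not obtuse.*

*(a) For a regular schedule, $\Delta_n^{\rm sgd}\to0$ a.s., $\|\Delta_n^{\rm sgd}\|=O_P(\sqrt{a_n})$, and*
$$\mathbb E\|\Delta_n^{\rm sgd}\|^2\le Ca_n+\exp\{-(1-o(1))L(S_n)/(\bar ar^2)\}. \tag{8}$$

*(b) If in addition $na_n$ is bounded, then $\mathbb E\|\Delta_n^{\rm sgd}\|^2$ and $\operatorname{tr}\operatorname{Var}(\theta_n^{\rm sgd})$ are both of the form*
$$(\log n)^{-(1+o(1))\log\log\log n/(\bar ar^2)}.$$

*(c) For every $\bar a\in(0,\infty)$ and $\beta>\bar ar^2$, some schedule with supremum $\bar a$ has $\mathbb E\|\Delta_n^{\rm sgd}\|^2=O(n^{-1+\beta/\log\log n})$.*

*Proof.* (a) By Lemma 3.5, $R$ has finite moments of all orders. Lemma 3.1 then gives the first two claims. Since $S_n=n^{o(1)}$, the complement of the event in Lemma 3.3 is eventually contained in $\{\max\{R,D\}>\varepsilon_0S_n\}$. Bound $\|\Delta_n\|$ by $R$ there, and use Lemma 3.5 and Hölder's inequality with an arbitrarily high moment of $R$. This gives (8).

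(b) Here $S_n\asymp\log n$, so $L(S_n)\sim\log\log n\,\log\log\log n$, and the term $Ca_n$ in (8) is negligible. For the lower bound, comparing two independent copies of $\theta_n$ gives
$$\mathbb E\|\Delta_n\|^2\ge\operatorname{tr}\operatorname{Var}(\theta_n)\ge\tfrac14P(\|\Delta_n\|\ge1)\,P(\|\Delta_n\|\le\tfrac12).$$
Apply Lemma 3.4(b) and let $\omega\uparrow\bar ar^2$.

(c) Take $a_1=a_2=\bar a$ and $a_n=\min\{\bar a,n^{-1+\beta/\log\log n}\}$ for $n\ge3$. This schedule is regular and has $L(S_n)\ge(\beta-o(1))\log n$. The second term of (8) is therefore $o(1/n)$. □

## 4. Examples

### 4.1. Bivariate Poisson model

In Section 5.1 of Toulis et al. (2014), the features are $(0,0)$, $(1,0)$ and $(0,1)$, with $\lambda=0.4$ and $a_n=10/(3n)$. The design is not obtuse, $r=1$, and the schedule is regular. So is the capped schedule $\min\{0.15,10/(3n)\}$ proposed there. Proposition 3.1 and Theorem 3.4 give the following traces of the variance.

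| Schedule | Implicit | Explicit |
|---|---|---|
| $10/(3n)$ | $O(1/n)$ | $(\log n)^{-(3/10+o(1))\log\log\log n}$ |
| $\min\{0.15,10/(3n)\}$ | $O(1/n)$ | $(\log n)^{-(20/3+o(1))\log\log\log n}$ |

In both rows the explicit error is $O_P(n^{-1/2})$, yet its variance decays more slowly than every power of $n$. The exponent is set by the largest learning rate ever used. The cap makes the responsible events rare enough that a simulation need not reveal them.

The conclusion of Theorem 4.2 of that paper therefore fails for the explicit procedure in this example. That theorem is conditional on its Assumption 4.1(b), and our Theorem 3.3 shows that no choice of schedule can deliver a mean squared error of order $1/n$ here.

### 4.2. Centering a covariate

Let $x=(1,z)$, with $z$ equally likely to be $0$ or $4$. All inner products are positive, so the explicit procedure with $a_n=\alpha/n$ and $2\alpha\lambda>1$ has rate $n^{-1/2}$ in probability.

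Centering the covariate gives the features $(1,-2)$ and $(1,2)$, whose inner product is $-3$. The family of distributions is unchanged, but Assumption 3.1(a) now holds for every nonincreasing schedule. The best rate among such schedules becomes $(\log^*n)^{-1/2}$. The implicit procedure attains $n^{-1/2}$ in both parametrizations.

## 5. Conclusion

In Poisson regression, tuning a deterministic schedule cannot replace the implicit update. With Gaussian features, the best rate in probability falls from $n^{-1/2}$ to $(\log^*n)^{-1/2}$. With a finitely supported design that has no obtuse angles, the rate in probability survives, but the mean squared error loses a factor $n^{(\bar ar^2-o(1))/\log\log n}$ infinitely often, and this constant cannot be improved.

We have not determined the optimal rate in probability for obtuse designs and schedules outside Assumption 3.1, such as designs that also contain exact right angles. We have also not proved matching upper bounds for non-obtuse designs with infinite support. Theorem 3.3 applies to all of these cases.

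## Proof for Lemma 3.1

(a) Put $\mu=e^{\theta_{n-1}\cdot x_n}$. For the implicit procedure, $\mu'=e^{\theta_n\cdot x_n}$ satisfies $\log(\mu'/\mu)=a_n\|x_n\|^2(y_n-\mu')$. So $\mu'$ lies between $\mu$ and $y_n$, and
$$\|g_n(\theta_n)\|\le\|g_n(\theta_{n-1})\|,\qquad\|g_n(\theta_n)-g_n(\theta_{n-1})\|\le a_n\|x_n\|^3(y_n+\mu)^2. \tag{9}$$
For either procedure, it follows that
$$\|\Delta_n\|^2\le\|\Delta_{n-1}\|^2+2a_n\Delta_{n-1}\cdot g_n(\theta_{n-1})+a_n^2(y_n+\mu)^2\big(\|x_n\|^2+2\|\Delta_{n-1}\|\|x_n\|^3\big).$$
Assumption 2.1 gives $\mathbb Ee^{t\|x\|}\le Ce^{Ct^2}$, and (2) follows.

The theorem of Robbins & Siegmund (1971) concerns nonnegative adapted sequences with $\mathbb E(V_n\mid\mathcal F_{n-1})\le V_{n-1}+A_{n-1}-B_{n-1}$. It states that, a.s. on $\{\sum A_n<\infty\}$, $V_n$ converges to a finite limit and $\sum B_n<\infty$. Thus $\|\Delta_n\|$ converges and $\sum a_n\Psi(\Delta_{n-1})<\infty$. By (1) and $S_n\to\infty$, the limit is zero.

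(b) By (1), choose $\delta$ so that $\Psi(\Delta)\ge\lambda'\|\Delta\|^2$ for $\|\Delta\|\le\delta$. Then (2) gives
$$v_i\le(1-2\lambda'a_i)v_{i-1}+G(1)a_i^2.$$
Take $C=G(1)/(2\lambda'-\kappa)$. We have $G(1)a_{m+1}^2\le Ca_{m+1}$ and
$$(1-2\lambda'a_i)(1+\kappa a_i)Ca_i+G(1)a_i^2\le Ca_i,$$
so (3) follows by induction. □

## Proof for Lemma 3.2

Condition on $\mathcal F_m$, and let $\Pi$ be the projection onto the ball of radius $2$ around $\theta^*$. Starting from $\vartheta_m=u_m=\theta_m$, define
$$\vartheta_i=\vartheta_{i-1}+a_ig_i(\Pi\vartheta_{i-1}),\qquad u_i=u_{i-1}+a_iF(\Pi u_{i-1}).$$
Let $M_j=\sum_{m<i\le j}a_i(g_i-F)(\Pi\vartheta_{i-1})$ and $V=\sum_{m<i\le n}a_i^2$. Choose a unit vector $w$ with $w\cdot(u_n-\theta^*)\ge0$, and put $Z=w\cdot M_n/\sqrt V$.

For every $\theta$, conditioning on $x_i$ shows that $\operatorname{Var}g_i(\theta)\succeq\mathcal I$. The fourth moments of $g_i(\theta)$ are bounded on the ball. Hence $\mathbb EZ=0$, $\mathbb EZ^2\ge\lambda$, and $\mathbb EZ^4\le C$ by Burkholder's inequality. Hölder's inequality gives $\mathbb EZ^+=\mathbb E|Z|/2\ge c$. The Paley–Zygmund inequality then gives $P(Z\ge2c_0)\ge2c_0$, for some $c_0>0$ that does not depend on $s$.

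Let $K$ be a Lipschitz constant of $F\circ\Pi$. If $Ks\le1/2$, then $\max_j\|\vartheta_j-u_j\|\le2\max_j\|M_j\|$, and so
$$\|\vartheta_n-u_n-M_n\|\le2Ks\max_j\|M_j\|.$$
By Doob's inequality, this exceeds $c_0\sqrt V$ with probability at most $Cs^2/c_0^2$. The path of $\vartheta$ has expected length at most $Cs$. So with probability at least $1-Cs$ it stays in the ball and coincides with the path of $\theta$. For small $s$ we conclude that $P(w\cdot\Delta_n\ge c_0\sqrt V)\ge c_0$.

Now suppose that $\Delta_n\to0$ in probability. Then $a_ng_n(\theta_{n-1})\to0$ in probability, while $g_n(\theta_{n-1})$ converges in law to $\xi_1$, which is not a.s. zero. Hence $a_n\to0$. If $S_n$ were bounded, the first claim, with one large fixed $m$, would give $P(\|\Delta_n\|^2\ge ca_{m+1}^2)\ge c/2$ for all $n>m$. This is a contradiction. □

## Proof for Lemma 3.3

Choose $1/\lim na_n<\kappa<2\lambda'<2\lambda$, and take $\delta$ from Lemma 3.1(b). Choose $\varepsilon>0$ such that $2\lambda'(1-3\varepsilon)S_n\ge\log n$ for large $n$. Let $m=\lceil n^\varepsilon\rceil$. Regularity gives
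$$S_m\le C+ma_m(1+\log m),\qquad S_n-S_m\ge ma_m\log\frac{n+1}{m+1},$$
so $S_m\le(\varepsilon+o(1))S_n$. Let $m'$ be the first index with $S_{m'}\ge2\varepsilon S_n$. For large $n$,
$$S_{m'}-S_m\ge\varepsilon S_n/2,\qquad S_n-S_{m'}\ge(1-3\varepsilon)S_n.$$

The function $U(\Delta)=(1+\|\Delta\|^2)^{1/2}$ has gradient and Hessian of norm at most one. Using (9) in the implicit case,
$$U(\Delta_i)\le U(\Delta_{i-1})-a_i(\Psi/U)(\Delta_{i-1})+d_i,$$
where
$$d_i=a_i\nabla U(\Delta_{i-1})\cdot(g_i-F)(\theta_{i-1})+Ca_i^2(y_i+e^{\theta_{i-1}\cdot x_i})^2.$$
Let $\varepsilon_0\le\varepsilon/4$, and let $\chi_i$ be the predictable indicator that $\sup_ze^{\theta_{i-1}\cdot z}\le n^{\varepsilon_0}$. We have $\sum_{i>m}a_i^2=n^{-\varepsilon+o(1)}$. The Burkholder and Minkowski inequalities therefore bound the $L^t$ norm of $\max_{j\le n}|\sum_{m<i\le j}\chi_id_i|$ by $n^{-\varepsilon/4+o(1)}$, for each fixed $t\ge2$. So this maximum is at most $n^{-\varepsilon/8}$ outside an event of probability $O(n^{-2})$. That event contributes $O(S_n^2n^{-2})=o(a_n)$ to the expectation in the lemma.

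On the rest of $\{R\le\varepsilon_0S_n,\ D\le n^{\varepsilon_0}\}$, for all $m\le i\le j\le n$,
$$U(\Delta_j)\le U(\Delta_i)-\sum_{i<l\le j}a_l(\Psi/U)(\Delta_{l-1})+2n^{-\varepsilon/8}. \tag{10}$$
By (1), $\Psi/U\ge c_1>0$ on $\{\|\Delta\|\ge\delta/2\}$. Take $\varepsilon_0<c_1\varepsilon/2$. Since $U(\Delta_m)\le1+\varepsilon_0S_n$, (10) forces $\|\Delta_i\|<\delta/2$ for some $i\in[m,m']$ when $n$ is large. It then gives $\|\Delta_j\|\le\delta$ for all $j\in[m',n]$. By (3), started at $m'$, this event contributes at most $1/n+Ca_n=O(a_n)$. □

## Proof for Proposition 3.1

The implicit update can be written as
$$\Delta_n+a_n(e^{\theta_n\cdot x_n}-e^{\theta^*\cdot x_n})x_n=\Delta_{n-1}+a_n\xi_n.$$
Taking the inner product with $\Delta_n$ gives $\|\Delta_n\|\le\|\Delta_{n-1}+a_n\xi_n\|$, the usual nonexpansiveness of a proximal step. Hence $\mathbb E(\|\Delta_n\|^2\mid\mathcal F_{n-1})\le\|\Delta_{n-1}\|^2+Ca_n^2$, and $R<\infty$ a.s. by the Robbins–Siegmund theorem. Lemma 3.1 gives the first two claims.

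If $r<\infty$, then $\|\xi_n\|$ has all exponential moments. With $U$ as above, the variable $W=U(\Delta_{n-1}+a_n\xi_n)-U(\Delta_{n-1})$ satisfies $|W|\le a_n\|\xi_n\|$ and $\mathbb E(W\mid\mathcal F_{n-1})\le Ca_n^2$. So $\mathbb E(e^{tW}\mid\mathcal F_{n-1})\le1+C_ta_n^2$ for every $t>0$. The maximal inequality for nonnegative supermartingales gives $P(R\ge B)\le C_te^{-tB}$.

Since $D\le Ce^{rR}$ and $S_n\ge c\log n$, the complement of the event in Lemma 3.3 is eventually contained in $\{R\ge c\log n\}$. For $t$ large, $\mathbb E(R^2;R\ge c\log n)=O(n^{-2})$. □

## Proof for Lemma 3.5

Put $\omega=\bar ar^2$. We first bound $D$. Fix a nonzero support point $z$ and let $\eta_n=\theta_n\cdot z$. Choose $K\ge\eta_0$ so large that the i.i.d. variables
$$\zeta_n=r^2y_n-\|z\|^2e^K\mathbf 1\{x_n=z\}$$
have nonpositive mean. Since $0\le x_n\cdot z\le r^2$, we always have $\eta_n-\eta_{n-1}\le a_nr^2y_n$. When $\eta_{n-1}\ge K$, we also have $\eta_n-\eta_{n-1}\le a_n\zeta_n$. Let $Z_n=\sum_{i\le n}a_i(\zeta_i-\mathbb E\zeta_i)$. Summing from the last time at which $\eta\le K$ gives
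$$\sup_n\eta_n\le C+\sup_nZ_n+\sup_n(-Z_n).$$

The variable $\zeta_n$ is bounded below, and $y_n$ is stochastically dominated by a fixed Poisson variable. So $\log\mathbb Ee^{u(\zeta_n-\mathbb E\zeta_n)}$ is at most $Cu^2e^{r^2u}$ for $u\ge0$, and at most $Cu^2$ for $u\le0$. As $\sum a_n^2<\infty$, the exponential maximal inequality gives, for all $t,h>0$,
$$P(\sup Z_n\ge h)\le\exp(-th+Ct^2e^{\omega t}),\qquad P(\sup(-Z_n)\ge h)\le e^{-ch^2}.$$
Use the first bound with $h=(1-2\varepsilon)\log B$ and $t=(1-\varepsilon)\omega^{-1}\log h$, and the second with $h=\varepsilon\log B$. Summing over the finitely many $z$ and letting $\varepsilon\downarrow0$ yields
$$P(D>B)\le\exp\{-(1-o(1))L(B)/\omega\}.$$

To bound $R$, use $U_B(\Delta)=(B^2+\|\Delta\|^2)^{1/2}$, whose Hessian has norm at most $1/B$. Monotonicity of the exponential gives $\Delta_{i-1}\cdot(g_i(\theta_{i-1})-\xi_i)\le0$. Therefore
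$$U_B(\Delta_n)\le U_B(\Delta_0)+\sum_{i\le n}a_i\nabla U_B(\Delta_{i-1})\cdot\xi_i+\frac{r^2}{2B}\sum_{i\le n}a_i^2(y_i+D)^2.$$
The first sum is a martingale whose $i$-th increment has conditional exponential moment at most $e^{Ca_i^2}$, uniformly in $B$. So it ever exceeds $B$ with probability at most $Ce^{-B}$. For $B\ge2$, a union bound shows that $y_i\le B\log(i+2)$ for all $i$, except with probability $Ce^{-B}$. Since $\sum a_i^2\log^2(i+2)<\infty$, we obtain
$$P(R>CB)\le P(D>B)+Ce^{-B}.$$
The lemma follows because $L(B/C)\sim L(B)$. □
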